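\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\V}{\mathbb{V}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\td}{td}

\title{On closed forms for iterated Cauchy-Stieltjes Kernel families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the variance function of the $n$-th iterated Cauchy-Stieltjes family of the semicircle law can be written with exponentials, logarithms and radicals if and only if $n\le 6$, whichever means are chosen. For generic means, no generating measure whose support is bounded from above and has at least six points admits such a formula for $n\ge7$. We also give sharp lower bounds for the degrees of algebraic iterates, and show that a transcendental pseudo-variance function has only finitely many elementary iterates.
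\end{abstract}

\maketitle

\section{Introduction}

Bryc, Fakhfakh and Hassairi \cite{BFH} observed that a member of a Cauchy-Stieltjes Kernel (CSK) family generates a new CSK family, and they found an implicit relation between the two pseudo-variance functions. They solved it for one iteration of the quadratic families and of a class of cubic families. They also iterated the semicircle law twice, and stopped because the calculations became unwieldy. (Their quadratic formula yields one more step.) In this paper we determine how far such explicit formulas can go.

We recall the setting of \cite{BH,BFH}. Let $\nu$ be a non-degenerate probability measure such that $B=\max\{0,\sup\operatorname{supp}\nu\}$ is finite, and put
\begin{equation}\label{GK}
G(z)=\int\frac{\nu(dx)}{z-x},\qquad K(z)=z-\frac1{G(z)}.
\end{equation}
The CSK family $\mathcal K_+(\nu)$ consists of the probability measures $\nu(dx)/((z-x)G(z))$, $z>B$. The measure with parameter $z$ has mean $K(z)$. On $(B,\infty)$ we have $K'<0$ by the Cauchy-Schwarz inequality. As $z\to+\infty$, $K(z)=o(z)$ and $K(z)$ tends to the mean $m_0\ge-\infty$ of $\nu$. The \emph{pseudo-variance function} $\V$ is defined by writing the inverse of $K$ as
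\begin{equation}\label{h}
h(m)=m+\frac{\V(m)}{m}.
\end{equation}
When $m_0$ is finite, the variance function is $v(m)=(m-m_0)\V(m)/m$.

Choose a member $\nu_1$ of $\mathcal K_+(\nu)$ with parameter $z_1$, then a member $\nu_2$ of $\mathcal K_+(\nu_1)$ with parameter $z_2$, and so on. The \emph{$n$-th iterate} is
\begin{equation}\label{iterate}
\nu_n(dx)=\frac{\nu(dx)}{P(x)},\qquad P(x)=c\prod_{j=1}^n(z_j-x),\qquad z_1,\dots,z_n>B,
\end{equation}
where $c>0$ is the normalizing constant. The parameters need not be distinct. We write $G_n,K_n,\V_n$ for the functions attached to $\nu_n$, with $\nu_0=\nu$. The mean of $\nu_n$ is $m_n=K_{n-1}(z_n)$, so choosing $z_n$ is the same as choosing $m_n$.

\begin{definition}
A function analytic on a real interval has a \emph{closed form} if, on some disc centered in the interval, it lies in a field of meromorphic functions built from $\C(m)$ in finitely many steps, each of which adjoins an exponential or a logarithm of an element already constructed. It is \emph{elementary} if steps that adjoin algebraic elements are also allowed.
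\end{definition}

Closed forms include radicals, arbitrary powers, and the trigonometric functions and their inverses. The variance and pseudo-variance functions differ by a rational factor, so our results apply to both.

\begin{theorem}\label{T:main}
Suppose that the support of $\nu$ is bounded from above and has at least six points. There is a finite set $\calE$, depending only on $\nu$, with the following property. If $n\ge7$ and $z_1,\dots,z_{n-1}\in(B,\infty)\setminus\calE$, then for all but finitely many $z_n>B$ the function $\V_n$ has no closed form. One can take $\calE=\emptyset$ when $\V$ is rational or transcendental.
\end{theorem}

The bound $n\ge7$ is attained by the semicircle law, for which there are no exceptional parameters at all (Theorem \ref{T:sc}). Six points cannot be replaced by five (Example \ref{Ex:finite}), and in general $\calE$ cannot be omitted (Example \ref{Ex:sharp}). We also show that the quadratic and cubic families of \cite{BFH} are the only ones for which both $\V$ and $\V_1$ are rational (Proposition \ref{P:rational}).

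Many explicit variance functions have been found since \cite{BFH}, see \cite{BFM} and the survey \cite{F}. We know of no earlier lower bound for iterated families. The closest work is that of Szab{\l}owski \cite{Sz}, who computed the Cauchy transforms of a class of laws that contains all iterates of the semicircle law. The degree $n-2$ in Theorem \ref{T:sc} can be read from his formula. What concerns us is the inversion of $K_n$, which is needed to pass to the variance function. The use of primitive solvable groups for such inversion problems goes back to Ritt \cite{R22}. Lemma \ref{L:Ax} below is in the spirit of the work of Ritt \cite{R25} and Risch \cite{Ri} on elementary functions with elementary inverses.

We will use three published results.

\begin{proposition}\label{P:known}
\begin{itemize}
\item[(i)] {\rm(\cite{Kh})} An algebraic function has a closed form if and only if its monodromy group is solvable. It can then be expressed by radicals.
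\item[(ii)] {\rm(\cite[Proposition 3.5]{PS})} Let $C$ be an irreducible complex plane curve, possibly singular, which is not a line. For all but finitely many $q\in C$, the projection from $q$, viewed as a map from the normalization of $C$ to $\PP^1$, has the full symmetric group as its monodromy group.
\item[(iii)] {\rm(\cite{Ax})} If $r\ge1$ and $x_1,\dots,x_r$ are analytic on a disc and $\mathbb Q$-linearly independent modulo constants, then $\C(x_1,e^{x_1},\dots,x_r,e^{x_r})$ has transcendence degree at least $r+1$ over $\C$.
\end{itemize}
\end{proposition}

\begin{remark}\label{R:field}
For $n\ge1$ the real polynomial $L(z)=\int\frac{P(x)-P(z)}{z-x}\,\nu_n(dx)$ has degree $n-1$, and $\deg(zL+P)\le n-1$. From \eqref{iterate} we get the classical formulas for a Geronimus transformation (see \cite{Zh}),
\begin{equation}\label{Ger}
G=PG_n+L,\qquad K_n=z-\frac{P}{G-L}.
\end{equation}
Hence the field $\calF=\C(z,G)=\C(z,K_n)$ is the same for all iterates. By \eqref{h}, the substitution $m=K_n(z)$ identifies the extension $\C(m,\V_n)/\C(m)$ with $\calF/\C(K_n)$. So $G,\V,\V_1,\dots$ are either all algebraic or all transcendental. In the first case, let $X$ be the compact Riemann surface of $\calF$. The degree $d_n$ of $\V_n$ over $\C(m)$ and the monodromy group of $\V_n$ are then those of the map $K_n:X\to\PP^1$.
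\end{remark}

\section{Algebraic pseudo-variance functions}

\subsection{Example: the semicircle law}
Here we can treat every choice of parameters. The proof uses the fact that all $z_j$ are real and lie on the same side of the support.

\begin{theorem}\label{T:sc}
Let $\nu(dx)=\frac1{2\pi}\sqrt{4-x^2}\,1_{(-2,2)}(x)dx$ and let $z_1,\dots,z_n>2$ be arbitrary. Then $d_n=\max\{1,n-2\}$, and $\V_n$ has a closed form if and only if $n\le6$.
\end{theorem}

For $n\le2$ the function $\V_n$ is rational by \cite[Section 2.1]{BFH}, so let $n\ge3$. In this subsection $z=w+1/w$. Since $G(z)=w$ for $0<|w|<1$, we have $\calF=\C(w)$. The real rational functions
$$g(w)=\frac{w-L(z)}{P(z)},\qquad u(w)=z-\frac1{g(w)}$$
agree with $G_n(z)$ and $K_n(z)$ in the unit disc, and
\begin{equation}\label{jump}
g(w)-g(1/w)=\frac{w-1/w}{P(z)}.
\end{equation}

As $P>0$ on $(-\infty,2]$, the function $g$ has no poles in the closed unit disc. By \eqref{jump}, $g(w)=1/w+O(w^{-2})$ at infinity, and the poles of $g$, with multiplicities, are the $n$ points $w_j>1$ with $w_j+1/w_j=z_j$. So $g$ has simple zeros at $0$ and $\infty$, where $u$ is finite, and $n-2$ other zeros, which are the poles of $u$. Thus $u$ has degree $d=n-2$. For $n\le 6$ it can be inverted by radicals.

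From now on $n\ge7$, so $d\ge5$. We must show that the monodromy group $\Gamma$ of $u$ is not solvable.

\begin{lemma}\label{L:prim}
The solutions of $u(w)=u(1/w)$ are $0,\infty,\pm1$. Moreover, $u'(\pm1)\ne0$ and $\Gamma$ is primitive.
\end{lemma}

\begin{proof}
At the origin, $u(w)=m_n+s^2w+O(w^2)$, where $s^2>0$ is the variance of $\nu_n$. By \eqref{jump},
$$u(w)-u(1/w)=\frac{w-1/w}{P(z)g(w)g(1/w)},$$
which vanishes to order $n-3=d-1$ at $0$ and at $\infty$.

Write a rational function $\phi$ of degree $t$ as a quotient $a/b$ of coprime binary forms. The solutions of $\phi(w)=\phi(1/w)$ are the zeros of the form
$$\Delta_\phi=a(x,y)b(y,x)-a(y,x)b(x,y)$$
of degree $2t$. The points $0,\infty$ account for $2d-2$ zeros of $\Delta_u$. So $\pm1$ are simple zeros and there are no others. The function $u$ is finite at $\pm1$ because $g(\pm1)=G_n(\pm2)\ne0$, and it follows that $u'(\pm1)\neq0$.

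If $\Gamma$ is imprimitive, then by L\"uroth's theorem $u=f\circ\phi$ with rational $f,\phi$ and $2\le t=\deg\phi\le d/2$. The form $\Delta_\phi$ divides $\Delta_u$ and has degree at least $4$, so $\phi(0)=\phi(\infty)$. Since $u'(0)\ne0$, the map $f$ is unramified at this point. Hence $\Delta_\phi$ also vanishes to order $d-1$ at $0$ and $\infty$. This gives $2d-2\le2t\le d$, a contradiction.
\end{proof}

\begin{lemma}\label{L:fibre}
There is a real $\lambda\ne u(\infty)$ such that all multiple roots of $u(w)=\lambda$ are real and double, and exactly one of them is a local minimum of $u$ on the real line.
\end{lemma}

\begin{proof}
For $-1\le w<0$, Jensen's inequality gives $g(w)=G_n(z)<-1/(m_n-z)$. By \eqref{jump} the bound $g(w)<-1/(m_n-z)$ holds also for $w<-1$. Therefore
\begin{equation}\label{neg}
z<u(w)<m_n\qquad\text{for all } w<0.
\end{equation}
Since $u(0)=u(\infty)=m_n$, the function $u$ attains its minimum $\lambda<m_n<2$ over $(-\infty,0)$ at some point $w_*$. Lemma \ref{L:prim} gives $u(-1)>\lambda$, so $z_*=w_*+1/w_*<\min\{-2,\lambda\}$.

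Consider the non-zero rational function
\begin{equation}\label{R}
R(w)=\frac{P(z)g(w)\,(u(w)-\lambda)}{(w-1/w)(z-\lambda)}
=\frac12+\frac{T(z)}{(w-1/w)(z-\lambda)},
\end{equation}
where $T=(z-\lambda)(z/2-L)-P$ has degree at most $n-1$ by Remark \ref{R:field}. We have $R(w)+R(1/w)=1$ and
$$\frac{dR}{dz}=\frac{S(z)}{(w-1/w)^3(z-\lambda)^2},\qquad
S=(z-\lambda)(z^2-4)T'-(2z^2-\lambda z-4)T.$$

Let $w_0$ be a root of $u=\lambda$ of multiplicity $\ell\ge2$, and let $\zeta=w_0+1/w_0$. Then $w_0\ne0,\infty,\pm1$. Also $w_0\ne w_j$, because $u(w_j)=z_j>\lambda$. Hence $\zeta-\lambda=1/g(w_0)\ne0$. By \eqref{R}, $R$ vanishes at $w_0$ to order at least $\ell$, so
\begin{equation}\label{order}
S\text{ vanishes at $\zeta$ to order at least }\ell-1 .
\end{equation}

We now locate all zeros of $S$. Its degree is at most $n+1$, and $S\ne0$ because $R$ is non-zero and vanishes at $w_*$.
\begin{itemize}
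\item[(a)] $S(z_*)=0$ by \eqref{order}.
\item[(b)] We have $S(\lambda)=(\lambda^2-4)P(\lambda)$ and $S(-2)=-2(\lambda+2)T(-2)$, where
$$T(-2)=P(-2)g(-1)(u(-1)-\lambda)<0.$$
So $S(\lambda)S(-2)\le0$, and $S$ has a zero in the closed interval with endpoints $-2$ and $\lambda$.
\item[(c)] For $0<w<1$, $R$ is an analytic function of $z\in(2,\infty)$ that vanishes at $z_1,\dots,z_n$, with multiplicities. Rolle's theorem gives $n-1$ zeros of $S$: one in each gap between consecutive distinct $z_j$, and the others at the repeated $z_j$.
\end{itemize}
These are $n+1$ zeros, so the list is complete, multiplicities included.

In particular $\zeta$ is real. If $|w_0|=1$, then $u(1/w_0)=\overline{u(w_0)}=u(w_0)$, contrary to Lemma \ref{L:prim}. So $w_0$ is real. If $w_0<0$, then $\zeta<\min\{-2,\lambda\}$ by \eqref{neg}. Hence $\zeta=z_*$ and $\ell=2$, and $w_0=w_*$ by Lemma \ref{L:prim}. The case $0<w_0<1$ does not occur, as $u=K_n>m_n$ there.

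Finally, let $w_0>1$. Then $\zeta$ is not one of the $z_j$, so it is the only zero of $S$ in one of the gaps, and $\ell=2$. On the corresponding interval of the half-line $w>1$, the function $R$ equals $1$ at both ends and vanishes at its only critical point $w_0$. So $R\ge0$ there. Next, $\lambda<K_n(\zeta)<\zeta$ gives
$$0<g(w_0)=\frac1{\zeta-\lambda}<\frac1{\zeta-K_n(\zeta)}=g(1/w_0),$$
so $P(\zeta)<0$ by \eqref{jump}. Now \eqref{R} shows that $u\le\lambda$ near $w_0$. Thus $w_0$ is a local maximum.
\end{proof}

\begin{proof}[End of proof of Theorem \ref{T:sc}]
Suppose that $\Gamma$ is solvable. Let it act on the fiber $u^{-1}(\lambda+\varepsilon)$, where $\varepsilon>0$ is small. A solvable primitive group has a unique minimal normal subgroup, which is elementary abelian and regular, see \cite[Chapter 4]{DM}. So the fiber is an affine space over a prime field $\mathbb F_p$, and every permutation that normalizes $\Gamma$ is affine. This applies to the monodromy $\gamma\in\Gamma$ around $\lambda$. It also applies to complex conjugation $\tau$, because $u$ is real.

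Let $r$ be the number of simple real roots of $u=\lambda$, and let $k$ be the number of its roots that are local maxima. By Lemma \ref{L:fibre} the fiber consists of
\begin{itemize}
\item $r$ real points near the simple real roots, fixed by $\gamma$;
\item two real points near $w_*$, exchanged by $\gamma$;
\item $k$ pairs near the local maxima, each exchanged both by $\gamma$ and by $\tau$;
\item non-real points near the non-real roots, fixed by $\gamma$.
\end{itemize}
Therefore
$$|\Fix\tau|=r+2,\qquad|\Fix\tau\gamma|=r+2k,\qquad|\Fix\gamma|=d-2k-2.$$
These three sets cover the fiber, and any two of them meet in the same $r$ points. Each of the sets, as well as their intersection, is empty or an affine subspace. So $r+2$ is a power of $p$, and $r$ is zero or a power of $p$. This leaves three cases. In each of them $r+2<d$, so none of $\tau,\gamma,\tau\gamma$ is the identity.

If $r=1$ and $p=3$, the three sets have at most $d/3$ points each and have a point in common. They cannot cover the fiber.

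If $r=0$ and $p=2$, take a fixed point of $\tau$ as the origin. Then $(\tau-1)^2=0$, so $d\le|\Fix\tau|^2=4$, which is false.

If $r=2$ and $p=2$, the sizes of $\Fix\tau\gamma$ and $\Fix\gamma$ add up to $d$, so both are hyperplanes. They meet in two points, and $d\ge5$, so $d=8$. A point stabilizer of $\Gamma$ is then a solvable irreducible subgroup of the simple group $GL_3(\mathbb F_2)$. The maximal subgroups of $GL_3(\mathbb F_2)$ are reducible or have order $21$, so the stabilizer has odd order. But $\gamma$ is an involution with a fixed point.

Thus $\Gamma$ is not solvable, and Proposition \ref{P:known}(i) completes the proof.
\end{proof}

\subsection{General generating measures}
We show next that, away from finitely many parameter values, the semicircle law has the slowest growth of degrees among laws with infinite support. For such laws $G$ is not rational.

\begin{theorem}\label{T:degree}
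Suppose that $\nu$ has infinite support and that $G$ is algebraic, of degree $N\ge2$ over $\C(z)$.
\begin{itemize}
\item[(i)] There is a set $\calE$ of at most $(N-1)(d_0-1)$ points such that for $n\ge1$ and $z_1,\dots,z_n\in(B,\infty)\setminus\calE$,
$$d_n\ge(N-1)n-N\ge n-2.$$
\item[(ii)] For all $z_1,\dots,z_n>B$ we have $d_n\ge(N-1)(n-d_0)-1$. In particular,
\begin{equation}\label{sum}
d_0+d_n\ge n-1.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Write $\widehat G,\widehat K,\widehat G_n,\widehat K_n$ for the meromorphic functions on $X$, and keep the notation $G(z),K(z),G_n(z)$ for the branches defined by \eqref{GK}. For $t>B$ these branches determine a point $p_t\in X$ over $z=t$, at which $z$ is unramified. The ramification indices $e_p$ of $z$ at the other points $p$ over $t$ add up to $N-1$. For these points put
$$i_p=\max\{0,\ord_p(\widehat G-G(z))\},\qquad\kappa(t)=\sum_{p\ne p_t,\ z(p)=t}i_p .$$

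The map $(z,\widehat K)$ sends $X$ birationally onto a curve of bidegree $(N,d_0)$ in $\PP^1\times\PP^1$, whose arithmetic genus is $(N-1)(d_0-1)$. Since $0<G(t)<\infty$, we also have $i_p=\max\{0,\ord_p(\widehat K-K(z))\}$. This is the intersection number of the two branches of the curve that correspond to $p$ and $p_t$. So $\kappa(t)$ is at most the $\delta$-invariant of the curve at $(t,K(t))$, and the genus formula gives
\begin{equation}\label{kappa}
\sum_{t>B}\kappa(t)\le(N-1)(d_0-1).
\end{equation}

Let $t$ be a root of $P$ of multiplicity $\ell$. Near a point $p\ne p_t$ over $t$, formula \eqref{Ger} reads
$$\widehat G_n=G_n(z)+\frac{\widehat G-G(z)}{P(z)}.$$
The first term is analytic, so the order of the pole of $\widehat G_n$ at $p$ is at least $\ell e_p-i_p$. On the other hand, $1/\widehat G_n=z-\widehat K_n$ has degree at most $N+d_n$. Summing over the distinct roots of $P$, we get
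$$N+d_n\ge(N-1)n-\sum_{t:\,P(t)=0}\kappa(t).$$
Both claims follow from \eqref{kappa}, with $\calE=\{t:\kappa(t)>0\}$. (Inequality \eqref{sum} is trivial when $n<d_0$.)
\end{proof}

A large degree does not by itself exclude a closed form. To find the monodromy group, we interpret one iteration as a projection of a plane curve.

\begin{proposition}\label{P:sym}
Suppose that $\V$ is algebraic, and fix $n\ge1$ and $z_1,\dots,z_{n-1}>B$. For all but finitely many $z_n>B$, the monodromy group of $\V_n$ is the symmetric group on $d_n$ letters.
\end{proposition}

\begin{proof}
Replacing $\nu$ by $\nu_{n-1}$, we may assume that $n=1$. Let $C$ be the irreducible curve in the $(z,m)$-plane that contains the graph of $K$. It is not a line, because $K$ is non-constant and $K(z)=o(z)$. We have $P(z)=G(z_1)(z_1-z)$ and $L=G(z_1)$, so \eqref{Ger} becomes
\begin{equation}\label{proj}
K_1=\frac{z_1m-m_1z}{(z_1-m_1)-(z-m)},\qquad(z,m)\in C.
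\end{equation}
(This is a form of \cite[Theorem 2.3(i)]{BFH}.) The numerator and the denominator define two distinct lines through $(z_1,m_1)$. So $K_1$ is the projection of $C$ from its point $(z_1,m_1)$, and Proposition \ref{P:known}(ii) applies.
\end{proof}

\subsection{Applications}
\subsubsection{Sharpness of the bounds}
Theorem \ref{T:sc} gives equality in Theorem \ref{T:degree}(i) for all $n\ge3$. The next two examples account for the other restrictions in Theorem \ref{T:main}.

\begin{example}\label{Ex:finite}
Suppose that $\nu$ is supported on exactly $k\ge2$ points. Then $G_n$ is rational with $k-1$ finite zeros, and $K_n$ is finite at infinity. So $d_n=k-1$ for every iterate. If $k\le5$, every $\V_n$ can be expressed by radicals.
\end{example}

\begin{example}\label{Ex:sharp}
Fix $z_1,\dots,z_k>2$ and let $\nu$ have density proportional to
$$\sqrt{4-x^2}\,\prod_{j=1}^k(z_j-x),\qquad |x|<2.$$
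With these parameters, $\nu_k$ is the semicircle law. By \eqref{Ger}, $G(w+1/w)$ is a Laurent polynomial in $w$ of top degree $k+1$. It has a simple zero at $w=0$, so it is a polynomial with $k$ other zeros. Hence $K$, as a function of $w$, has $k$ finite poles and a simple pole at infinity, and $d_0=k+1$. For $n\ge k+3$ and any further parameters, Theorem \ref{T:sc} gives $d_n=n-k-2$. So equality holds in \eqref{sum} for every pair of positive integers $(d_0,d_n)$ with sum $n-1$. Taking $k=4$ and $n=7$, we get a rational $\V_7$ for every $z_7$. Thus the set $\calE$ in Theorem \ref{T:main} is needed.
\end{example}

\subsubsection{Rational pseudo-variance functions}
Inequality \eqref{sum} applies with any iterate in place of $\nu$. So if the support is infinite, the rational terms of a sequence $\V,\V_1,\V_2,\dots$ lie among four consecutive terms. The semicircle law has four. For a single step we have the following converse to \cite[Section 2.3]{BFH}.

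\begin{proposition}\label{P:rational}
Suppose that $\V$ is rational, and write $h=a/b$ with coprime polynomials $a,b$. Then for every choice of $m_1$,
$$d_1=\max\{\deg a-1,\deg b\}.$$
In particular, $\V_1$ is rational if and only if either $m_0$ is finite and $v$ is a polynomial of degree at most two, or $\V(m)/m$ is a polynomial of degree two.
\end{proposition}

\begin{proof}
The curve $C$ has equation $zb(m)=a(m)$, and it is smooth at $(z_1,m_1)$ because $b(m_1)\ne0$. So the projection \eqref{proj} has degree $\deg C-1$, as claimed.

Let $d_1=1$. If $\deg b=0$, then $\V(m)/m=h(m)-m$ is a polynomial of degree two. If $\deg b=1$, then $h(m)=O(m)$ at infinity. As $K(z)=o(z)$, the limit $m_0$ of $K$ is finite, and it is the pole of $h$. Hence $v(m)=(m-m_0)(h(m)-m)$ is a polynomial of degree at most two. Conversely, in both cases $\deg a\le2$ and $\deg b\le1$.
\end{proof}

\begin{example}
If $v$ is a polynomial of degree $k\ge3$, then $h(m)=m+v(m)/(m-m_0)$ has a pole at $m_0$, so $d_1=k-1$. For $k\ge6$, Proposition \ref{P:sym} shows that already $\V_1$ has no closed form, except for finitely many $m_1$. This applies to $v(m)=(1+m)^6$, which is a variance function by \cite[Lemma 2.6]{BFM}.
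\end{example}

\section{Transcendental pseudo-variance functions}

There are transcendental variance functions in closed form, such as $(1+m)^{\sqrt2}$, see \cite{BFM}. For them the exceptional iterates form a finite set even when all $n$ are taken together.

\begin{theorem}\label{T:trans}
Suppose that $\V$ is transcendental. Then there are only finitely many tuples $(n;z_1,\dots,z_n)$ for which $\V_n$ is elementary.
\end{theorem}

\subsection{Proof of Theorem \ref{T:trans}}
Write $\td$ for the transcendence degree over $\C$, so that $\td\calF=2$. Call $u=K_n$, $n\ge1$, \emph{exceptional} if $\V_n$ is elementary.

For an exceptional $u$, substitute $m=u(z)$ in a tower of fields that contains $\V_n$, and discard the algebraic steps. We obtain analytic functions $x_1,\dots,x_r$ on a disc in $\Omega=\C\setminus(-\infty,B]$ such that the fields $F_j=\C(u,x_1,e^{x_1},\dots,x_j,e^{x_j})$ have the following properties:
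\begin{itemize}
\item[(a)] $\td F_j=j+1$ for $0\le j\le r$;
\item[(b)] one of $x_j,e^{x_j}$ is algebraic over $F_{j-1}$;
\item[(c)] all elements of $\calF$ are algebraic over $F_r$.
\end{itemize}
By (a), the $x_j$ are $\mathbb Q$-linearly independent modulo constants. By (c), $r\ge1$.

We may assume that some exceptional $u$ exists. Fix it, together with $x_1,\dots,x_r$, and let $\Lambda=\mathbb Zx_1+\dots+\mathbb Zx_r$.

\begin{lemma}\label{L:Ax}
For every exceptional $\tilde u$ there is a non-constant $\xi\in\Lambda$ such that $\xi$ or $e^\xi$ is algebraic over $\C(\tilde u)$.
\end{lemma}

\begin{proof}
Let $\tilde x_1,\dots,\tilde x_s$ and $\tilde F_j$ be attached to $\tilde u$ as above. We may assume that both systems are defined on the same disc. Indeed, we can continue the $\tilde x_j$ one after another along a path in $\Omega$, moving the path slightly at each step to avoid isolated singularities. Continuation preserves algebraic dependence and independence, and the elements of $\calF$ are single-valued on $\Omega$.

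By (a) and (c), the compositum satisfies
$$\td F_r\tilde F_s\le(r+1)+(s+1)-2=r+s.$$
By Proposition \ref{P:known}(iii), there is a smallest $j\ge1$ such that $x_1,\dots,x_r,\tilde x_1,\dots,\tilde x_j$ are $\mathbb Q$-linearly dependent modulo constants. So some $\xi\in\Lambda$ differs by a constant from $c_1\tilde x_1+\dots+c_j\tilde x_j$, with integers $c_i$ and $c_j\ne0$. This $\xi$ is not constant. By (b), one of $\xi,e^\xi$ is algebraic over $\tilde F_{j-1}$. Call it $f$.

Both $f$ and $\tilde u$ are algebraic over $F_r$, and both are algebraic over $\tilde F_{j-1}$. If they were algebraically independent, we would have
$$\td F_r\tilde F_{j-1}\le(r+1)+j-2=r+j-1.$$
But the minimality of $j$ and Proposition \ref{P:known}(iii) give $\td F_r\tilde F_{j-1}\ge r+j$.
\end{proof}

The elements $\xi\in\Lambda$ that are algebraic over $\calF$ form a subgroup of $\Lambda$, and so do those for which $e^\xi$ is algebraic over $\calF$. Both subgroups are finitely generated. Choose a non-zero $D$ in the polynomial ring $\C[z,G]$ such that the generators of the first subgroup, and the functions $e^{\pm\xi}$ for the generators $\xi$ of the second, are integral over $\mathcal A=\C[z,G,1/D]$. Then every function $f$ supplied by Lemma \ref{L:Ax} is integral over $\mathcal A$. The polynomial $D$ does not depend on $\tilde u$.

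Now let $\tilde u=K_n=z-P/(G-L)$ be any exceptional function, and let $f$ be as in the lemma. The minimal polynomial of $f$ over $\calF$ has coefficients in $\mathcal A$, because $\mathcal A$ is integrally closed. These coefficients are also algebraic over $\C(\tilde u)$. They lie in $\C(\tilde u)$, since $\calF=\C(\tilde u)(z)$ is a purely transcendental extension. They are not all constant, as $f$ is not. Hence $\phi(\tilde u)\in\mathcal A$ for some non-constant rational function $\phi$.

Define polynomials in $\C[z,G]$ by
$$\Phi_\infty=G-L,\qquad\Phi_\lambda=(z-\lambda)(G-L)-P,\quad\lambda\in\C.$$
They are pairwise coprime, since a common factor of two of them divides $G-L$ and $P$. Each has degree one in $G$, with leading coefficient $1$ or $z-\lambda$, so each is square-free. From $\tilde u-\lambda=\Phi_\lambda/\Phi_\infty$ we get
$$\phi(\tilde u)=\mathrm{const}\cdot\prod_{\lambda\in\PP^1}\Phi_\lambda^{\ord_\lambda\phi}.$$
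If $\lambda\in\PP^1$ is a pole of $\phi$, it follows that $\Phi_\lambda$ divides $D$. Up to a constant factor, $\Phi_\lambda$ therefore belongs to a finite set that does not depend on $\tilde u$.

Finally, view $\Phi_\lambda$ as a function of $z\in(B,\infty)$. By \eqref{Ger},
$$\Phi_\infty=PG_n,\qquad\Phi_\lambda=PG_n\,(K_n-\lambda),\quad\lambda\in\C.$$
Here $G_n>0$ and $K_n'<0$. So $\Phi_\lambda$ has finitely many zeros in $(B,\infty)$, counted with multiplicity, and they include $z_1,\dots,z_n$ with their multiplicities. Each divisor of $D$ can thus arise from only finitely many tuples $(n;z_1,\dots,z_n)$. This proves Theorem \ref{T:trans}. \qed

\subsection{Proof of Theorem \ref{T:main}}
If $\V$ is transcendental, apply Theorem \ref{T:trans} and take $\calE=\emptyset$.

Let $\V$ be algebraic. If the support is finite, take $\calE=\emptyset$. Then $d_n\ge5$ by Example \ref{Ex:finite}. If the support is infinite, take $\calE$ from Theorem \ref{T:degree}(i). This set is empty when $d_0=1$, and $d_n\ge n-2\ge5$ whenever $z_n$ also lies outside it. In both cases Proposition \ref{P:sym} shows that, for all but finitely many $z_n$, the monodromy group of $\V_n$ is a symmetric group on at least five letters. By Proposition \ref{P:known}(i), $\V_n$ has no closed form. \qed

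\begin{remark}
For the semicircle law and for transcendental $\V$, no choice of parameters gives a closed form once $n$ is large. We do not know whether this holds for every algebraic $\V$ whose generating measure has infinite support. By Example \ref{Ex:sharp}, the threshold would have to depend on $\nu$.
\end{remark}

\end{document}
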